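\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Importance Weight Aware Updates via Riemann Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An importance weight aware update replaces one gradient step on a weighted example by the limit of many small steps. The main theorem of Karampatziakis and Langford identifies this limit with the solution of a scalar differential equation. The usual proofs of such a limit either track the accumulation of errors or extract a convergent subsequence. We give a proof that does neither. It rests on one observation: the importance weight that gradient descent spends to reach a given point is exactly a Riemann sum. The corresponding integral yields the limit, the differential equation and the closed form updates at once. The proof uses only one-variable calculus. It identifies the limit for every continuously differentiable or convex loss, and shows that the limit exists whenever the loss is convex or has a locally Lipschitz derivative.
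\end{abstract}

\section{INTRODUCTION}

An example with importance weight $h$ is meant to count as $h$ copies of itself. For linear predictors, Karampatziakis and Langford~\cite{KL} implement this by spending the weight in many small gradient steps and letting the step size tend to zero. Their Theorem~1 says that the outcome is a single update $w\mapsto w-s(h)x$, where $s$ solves an ordinary differential equation (ODE). Their closed form invariant updates all come from this theorem. Chen and Orabona~\cite{CO} quote it, for continuously differentiable losses, as the starting point of a regret analysis.

The argument in~\cite{KL} is a brief formal calculation, which finds the right equation but does not justify the passage to the limit. The standard way to justify it is the convergence theory of Euler's method. That theory fixes the weight and estimates the position reached. This is awkward, because an error in one step changes all later gradients.

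We fix the position and compute the weight instead. Regard weight as time. Each step is then a motion at constant speed, so the time needed to reach a point is a sum of distances divided by speeds. This is a Riemann sum, with the iterates as its partition. Riemann sums converge along \emph{any} partitions whose mesh tends to zero, so we never need to know where the iterates are.

The ingredients are classical. The integral of the reciprocal speed is separation of variables, and~\cite{KL} use it to solve their ODE and to compute weights for active learning. The same integral governs existence and uniqueness for scalar autonomous equations~\cite{Binding,Fjordholm}, and it bounds the number of steps of a discrete process in~\cite{KUW}. Compactness can also be avoided in the scalar Peano theorem, by other means~\cite{DV}. The closest work that we know is numerical. Lozovskiy~\cite{Loz} solves scalar equations by applying quadrature rules to this integral and inverting. Hoel and Meo~\cite{HM} approximate a blow-up time, which is such an integral, by the time elapsed in an adaptive Euler scheme. Our contribution is to use the Riemann sum as the proof of the limit theorem, including losses with kinks and nonconvex losses.

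Section~\ref{setting} defines the process and reviews the existing arguments. Section~\ref{framework} gives the Riemann sum and the main theorem. Section~\ref{properties}, on which the main proof does not depend, examines when the limit exists for the remaining losses. Section~\ref{concl} concludes.

\section{PROBLEM SETTING}\label{setting}

Fix a weight vector $w\in\mathbb{R}^d$, an example $(x,y)$ with $x\neq0$, and a learning rate $\eta>0$. The loss $\ell(p,y)$ is defined for $p$ in an open interval containing $w^\top x$, and is either continuously differentiable or convex in $p$. Put
\[
f(u)=\eta\left.\frac{\partial\ell}{\partial p}\right|_{p=(w-ux)^\top x}.
\]
This function is defined on an open interval $J$ containing $0$, and is continuous or nonincreasing, respectively.

At a kink of a convex loss we use the subgradient of least absolute value, which agrees with the treatment of the hinge loss in~\cite{KL}. Thus $f(u)$ is the point of $[f(u+),f(u-)]$ nearest to zero. In particular, $f$ is right continuous wherever it is positive. For losses with kinks, derivatives in the ODE are right derivatives. This is necessary already for the hinge update, which has a corner.

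A gradient step with learning rate $\epsilon\eta$ takes $w-ux$ to $w-(u+\epsilon f(u))x$. So gradient descent visits the points $w-u_kx$, where
\[
u_0=0,\qquad u_{k+1}=u_k+\epsilon f(u_k).
\]
Each step spends weight $\epsilon$, and a remainder is spent in one shorter step. The result of spending weight $h$ is therefore $w-s_\epsilon(h)x$, where
\[
s_\epsilon(k\epsilon+\theta)=u_k+\theta f(u_k),\qquad 0\le\theta\le\epsilon .
\]
We call the piecewise linear function $s_\epsilon$ the \emph{run}, and its argument \emph{time}. The run is defined as long as the iterates stay in $J$. We want its limit as $\epsilon\downarrow0$ through the real numbers.

\subsection{Existing Approaches}

The calculation in~\cite{KL} writes $s(h+\epsilon)=s(h)+\epsilon f(s(h))$, divides by $\epsilon$, and lets $\epsilon\to0$. This identity holds for $s_\epsilon$ at multiples of $\epsilon$, but $s_\epsilon$ changes with $\epsilon$. It fails for the limit: if $f(u)=1-u$ and $h=0$, it reads $1-e^{-\epsilon}=\epsilon$. The calculation is shorter than our proof, but it omits the exchange of a limit with a derivative, which is what the theorem asserts.

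The textbook proof~\cite[Section~I.7]{HNW} assumes that $f$ is Lipschitz. In its usual form it obtains a solution of the ODE, bounds the error of one step, and iterates an inequality $e_{k+1}\le(1+L\epsilon)e_k+C\epsilon^2$. If $L$ is only a local constant, as for the exponential loss, one must also confine the iterates to the region where it is valid. The hinge and quantile losses are not covered.

For continuous $f$ one can instead apply the Arzel\`a--Ascoli theorem, pass to the limit in an integral equation, and invoke uniqueness~\cite[Chapter~1]{CL}. For convex losses with kinks, the standard tool is the theory of maximal monotone operators~\cite{Brezis}. We use none of these results.

\subsection{Solving for the Weight}\label{def}

If $f(0)=0$, nothing moves, and our theorems hold trivially with $s\equiv0$. Replacing $f(u)$ by $-f(-u)$ only reflects the run, so from now on assume $f(0)>0$. Let
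\[
b=\sup\{u\in J: u\ge0 \text{ and } f>0\text{ on }[0,u]\}.
\]
If $b\in J$ then $f(b)=0$, either by continuity or because $f(b+)\le0\le f(b-)$. Define
\[
H(u)=\int_0^u\frac{dv}{f(v)}\quad(0\le u<b),\qquad h_*=\lim_{u\uparrow b}H(u).
\]
The integrand is positive and is continuous or monotone on $[0,u]$. So this is an ordinary Riemann integral, and $H$ is continuous and strictly increasing. Our candidate for the limit is
\begin{equation}\label{eq:s}
s(h)=\begin{cases}H^{-1}(h)&\text{if }0\le h<h_*,\\ b&\text{if }h\ge h_*\text{ and }b\in J.\end{cases}
\end{equation}
Call $h$ \emph{admissible} if one of these two cases applies. Section~\ref{range} shows that this excludes only weights at which the ODE has no solution, and excludes none for the losses tabulated in~\cite{KL}.

\section{A RIEMANN SUM FOR THE IMPORTANCE WEIGHT}\label{framework}

We first compute the weight that the run needs to reach a given point.

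\begin{lem}\label{lem}
Let $0<u<b$. The run increases strictly until it reaches $u$, at a finite time $H_\epsilon(u)$, and $H_\epsilon(u)\to H(u)$ as $\epsilon\downarrow0$.
\end{lem}

\begin{proof}
On $[0,u]$ we have $0<m\le f\le M$ for some constants $m,M$. Every step starting there moves right by between $\epsilon m$ and $\epsilon M$, so the run reaches $u$. Let $0=v_0<\dots<v_n=u$ be the iterates before that moment, followed by $u$. The run crosses $[v_k,v_{k+1}]$ at speed $f(v_k)$, so
\begin{equation}\label{eq:sum}
H_\epsilon(u)=\sum_{k=0}^{n-1}\frac{v_{k+1}-v_k}{f(v_k)}.
\end{equation}
This is a Riemann sum for $H(u)$ with mesh at most $\epsilon M$.
\end{proof}

Passing to inverse functions gives Theorem~1 of~\cite{KL}. That theorem takes the existence of the limit for granted, so we state existence separately.

\begin{thm}\label{main}
Let the loss be continuously differentiable or convex. At every admissible weight $h$, the function $s$ of \eqref{eq:s} satisfies
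\begin{equation}\label{eq:ode}
s'(h)=\eta\left.\frac{\partial\ell}{\partial p}\right|_{p=(w-s(h)x)^\top x},\qquad s(0)=0,
\end{equation}
and
\[
\lim_{\epsilon\downarrow0}\bigl(w-s_\epsilon(h)x\bigr)=w-s(h)x
\]
whenever the limit exists. The limit does exist if the loss is convex, if its derivative is locally Lipschitz, or if $h<h_*$.
\end{thm}

Appendix~\ref{app:main} contains the proof. Its first part, a few lines long, already covers everything that the textbook Lipschitz argument covers here.

For example, take the squared loss $\frac12(p-y)^2$ with $w^\top x>y$. Then $b=(w^\top x-y)/x^\top x$ and $f(u)=\eta x^\top x\,(b-u)$, so
\[
H(u)=-\frac{\log(1-u/b)}{\eta x^\top x},\qquad s(h)=b\bigl(1-e^{-h\eta x^\top x}\bigr).
\]
For the hinge loss with $y=-1$ and $w^\top x>-1$, we have $b=(1+w^\top x)/x^\top x$ and $H(u)=u/\eta$, so $s(h)=\min(h\eta,b)$. Both agree with~\cite{KL}.

\subsection{The Range of Weights}\label{range}

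If $\sigma$ is any continuous solution of \eqref{eq:ode}, then $H\circ\sigma$ has right derivative $1$ until $\sigma$ reaches $b$. Hence $\sigma=s$ before time $h_*$. If $b\notin J$ and $h_*<\infty$, the solution leaves the domain of the loss at time $h_*$ and cannot be continued. This is the only situation with inadmissible weights.

It does not arise when $b=\infty$ and the loss is convex or bounded below. In the first case $H(u)\ge u/f(0)$. In the second case $\int_0^\infty f<\infty$, and $f+1/f\ge2$ forces $h_*=\infty$.

The seven losses in Table~1 of~\cite{KL} are convex, and five are defined on all of $\mathbb{R}$. The other two are the logarithmic and Hellinger losses. For $0<y<1$ they have an interior minimum, so $b\in J$. For $y\in\{0,1\}$ their formulas are defined on a half-line, and $b=\infty$. So for all seven, the limit exists and solves \eqref{eq:ode} for every $h\ge0$.

\subsection{Unequal Steps}

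Identity \eqref{eq:sum} does not require equal step sizes. Moreover, the convergence argument in Appendix~\ref{app:main} compares $h$ with values of $H$ only through strict inequalities. So the convergence statements of Theorem~\ref{main} hold, with the same proof, for any positive step sizes whose maximum tends to $0$ and whose sum tends to $h$.

For a positive continuous schedule $\eta(\cdot)$, set $\eta=1$ in the definition of $f$ and use step sizes $\epsilon\eta(k\epsilon)$. This justifies the rule in~\cite{KL} of replacing $h\eta$ by $\int_0^h\eta(t)\,dt$.

\section{PROPERTIES OF THE LIMIT}\label{properties}

Theorem~\ref{main} identifies the limit in all cases. It leaves existence open only when the loss is nonconvex, its derivative is not locally Lipschitz, and a stationary point is reached with finite weight.

\subsection{Existence under Uniqueness}

The compactness approach gives convergence when the solution of the ODE is unique. Dividing distance by speed gives this too.

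\begin{thm}\label{unique}
Let the loss be continuously differentiable and let $h$ be admissible. If every solution of \eqref{eq:ode} on an interval $[0,t]$ with $t\le h$ agrees with $s$, then $s_\epsilon(h)\to s(h)$.
\end{thm}

Appendix~\ref{app:unique} derives this with the help of Fatou's lemma.

\subsection{Failure of Existence}

Continuous differentiability alone does not give existence, so the proviso in Theorem~\ref{main} cannot be removed. We adapt the classical example of nonuniqueness. Take $w=x=\eta=1$ and $\ell(p,y)=\frac23p\sqrt{|p|}$. Then $f(u)=\sqrt{|1-u|}$, $b=1$ and $h_*=2$. The rescaled iterates $z_k=(1-u_k)/\epsilon^2$ satisfy
\[
z_0=\epsilon^{-2},\qquad z_{k+1}=z_k-\sqrt{|z_k|}.
\]
Let $a_0=\frac12$ and $a_{j+1}=\frac12+\sqrt{\frac14+a_j^2}$, so that $a_{j+1}^2-a_{j+1}=a_j^2$ and $a_n\ge(n+1)/2$. Choose $\epsilon=1/a_n$ with $n\ge1$. Then $z_n=\frac14$, and $z_{n+1}=-\frac14$ is reached at time $(n+1)\epsilon\le2$.

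From then on $\sqrt{|z_k|}$ grows by at least $\frac14$ per step, because $a^2+a\ge(a+\frac14)^2$ for $a\ge\frac12$. After $\lceil4/\epsilon\rceil$ more steps we have $u_k\ge2$. The run is nondecreasing, so $s_\epsilon(7)\ge2$ for arbitrarily small $\epsilon$. By Theorem~\ref{main} the only possible limit is $s(7)=1$, so there is no limit.

\section{CONCLUSIONS}\label{concl}

Gradient descent on one example moves along a line, and the weight it spends to reach a point on that line is a Riemann sum. The importance weight aware update is the inverse of the corresponding integral, stopped at the first stationary point. The integral that produces the closed form updates therefore also proves that they are limits of gradient descent. No existence theorem for ODEs, error recursion or extraction of subsequences is needed.

\appendix
\section*{APPENDIX}

\section{PROOF OF MAIN THEOREM}\label{app:main}

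In our notation, equation \eqref{eq:ode} reads $s'=f(s)$ with $s(0)=0$.

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Weights $h<h_*$.} We have $s(0)=s_\epsilon(0)=0$. Since $H'=1/f$, the inverse function rule gives $s'=f(s)$. For a loss with kinks both identities hold for right derivatives, because $f$ is right continuous on $[0,b)$.

For $h>0$, take any $u,u'$ with $0<u<s(h)<u'<b$. Then $H(u)<h<H(u')$. By Lemma~\ref{lem}, $H_\epsilon(u)<h<H_\epsilon(u')$ for all small $\epsilon$, which means that $u<s_\epsilon(h)<u'$. Hence $s_\epsilon(h)\to s(h)$.

If $f$ is locally Lipschitz, there are no other admissible weights. Indeed, if $b\in J$ then $f(v)\le L(b-v)$ just below $b$, so $h_*=\infty$.

\medskip
\emph{Weights $h\ge h_*$.} Here $s(h)=b$ and $s'(h)=0=f(b)$. For continuous $f$ this also holds from the left at $h_*$, by the mean value theorem, since $s'=f(s)\to0$ there.

Fix $0<r<b$ with $b+r\in J$. For all small $\epsilon$, the run reaches $b-r$ before time $h$, by Lemma~\ref{lem}, and every step starting in $[0,b+r]$ has length at most $r$. Steps starting in $[0,b]$ never go left. Therefore
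\begin{equation}\label{eq:trap}
\parbox{0.8\linewidth}{the run can leave $[b-r,b+r]$ only through $b+r$, and only by a rightward step from an iterate greater than $b$.}
\end{equation}
For a convex loss there is no such step, since $f\le0$ beyond $b$. So $|s_\epsilon(h)-b|\le r$ for all small $\epsilon$, and $s_\epsilon(h)\to b$.

For continuous $f$, \eqref{eq:trap} shows that either $|s_\epsilon(h)-b|\le r$, or $u_k>b$ for some $k$ with $k\epsilon\le h$. In the second case, raise the step size from $0$ to $\epsilon$. The iterates $u_1,\dots,u_k$ start at $0$ and vary continuously, so there is a first step size $\epsilon'\in(0,\epsilon]$ at which one of them equals $b$. That run stays at $b$, so $s_{\epsilon'}(h)=b$. In both cases, some step size at most $\epsilon$ gives a value within $r$ of $b$ at time $h$. Since $\epsilon$ and $r$ can be arbitrarily small, the limit, if it exists, is $b$.
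\end{proof}

\section{PROOF OF EXISTENCE UNDER UNIQUENESS}\label{app:unique}

\begin{proof}[Proof of Theorem~\ref{unique}]
Suppose that convergence fails. Then $h\ge h_*$ by Theorem~\ref{main}. By \eqref{eq:trap}, there are a point $c=b+r\in J$ with $r>0$ and a sequence $\epsilon\to0$ along which the run passes $c$ before time $h$, staying in $[0,c]$ until then.

For $0<v\le c$, let $v_\epsilon$ be the iterate that starts the step in which the run first reaches $v$. Then $f(v_\epsilon)>0$ and $|v-v_\epsilon|\le\epsilon\max_{[0,c]}|f|$. Hence $f(v_\epsilon)\to f(v)$, and $f(v)\ge0$. Summing distance divided by speed over the stretches on which the run sets a new maximum gives $\int_0^c dv/f(v_\epsilon)\le h$. With the convention $1/0=\infty$, Fatou's lemma yields
\[
\int_0^c\frac{dv}{f(v)}\le h .
\]
So the formula for $H$ defines a continuous, strictly increasing function on all of $[0,c]$. Since $1/f$ is continuous as a map into $(0,\infty]$, the difference quotients of $H$ at each $v$ tend to $1/f(v)$. The inverse of $H$ therefore solves \eqref{eq:ode} on $[0,H(c)]\subseteq[0,h]$. It reaches $c>b$, whereas $s\le b$. This contradicts the hypothesis.
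\end{proof}

\end{document}
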